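# Delay Versus Sample Complexity in Dynamic Support Recovery: Sharp Thresholds via Look-Ahead Weighted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary vector of length $n$, in which about $k$ entries flip per time slot, is observed through $m$ fresh noisy Gaussian measurements per slot. Every state must be recovered exactly, and the decoder may observe a window of $D$ slots before deciding. We determine how the sample complexity depends on $D$. A polynomial-time weighted ℓ₁ method, with weights computed from the later slots of the window, succeeds once $m$ exceeds $2k\log(n/k)/H_D$, where $H_D=1+1/2+\dots+1/D$. One slot of delay therefore saves a third of the measurements, and a delay polynomial in $n/k$ removes the logarithm. Below this threshold, no decoder that uses $o(k/\log n)$ slots and matrix–vector products can even correlate with the flips. For unrestricted decoders the threshold is $2k\log(n/k)/\log(kD/\sigma^2)$, where $\sigma^2$ is the noise variance. The two thresholds agree when $\log D\gg\log(k/\sigma^2)$, and the proposed method is then optimal among all decoders.**

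***Index Terms*—Weighted ℓ₁ minimization, support recovery, dynamic compressed sensing, decoding delay, statistical–computational gap, spectrum sensing.**

## I. Introduction

Suppose that a spectrum is divided into $n$ bands, and let $x_t\in\{0,1\}^n$ indicate which of them are occupied in slot $t$. The initial state $x_0$ is known. In each slot, each band flips independently with probability $k/n$. The receiver observes

$$y_t=A_tx_t+z_t, \tag{1}$$

where the known matrices $A_t\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries and $z_t\sim\mathcal N(0,\sigma^2I)$. Matrices and noise are independent of each other, across slots, and of the states. A decoder with *window* $D$ must output $\hat x_t$ by the end of slot $t+D-1$. It succeeds if $\hat x_t=x_t$ for all $t\le T$.

Problems of this kind motivated the work of Zhang, Mitra, Huang and Michelusi [1]. Following [2], they subtract a prior estimate of the state and recover the sparse discrepancy by minimizing a data-fit term plus a weighted norm

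$$\|Wh\|_1=\sum_i w_i|h_i|. \tag{2}$$

They show that good weights reduce the number of measurements. This raises the question of where good weights can come from, and how far they can lower the sensing rate.

The past is of limited use: even given $x_{t-1}$, every band is equally likely to flip next. But a flip remains visible after it occurs. In the $j$-th slot of the window it competes with about $jk$ flips, so that slot displays it at signal-to-noise ratio $m/(jk)$. These ratios sum to $mH_D/k$. We prove that this harmonic sum gives the exact sample complexity.

### A. Prior Work on Static and Dynamic Support Recovery

For one $k$-sparse vector, the Lasso identifies the support from $2k\log(n-k)$ measurements [3], and [1] extends this guarantee to arbitrary fixed weights. The threshold for ℓ₁ reconstruction is asymptotically $2k\log(n/k)$ [4], [5]. A nonuniform prior lowers it when such a prior is supplied [6], [7].

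For binary signals, exhaustive search achieves approximate recovery from about $2k\log(n/k)/\log(1+k/\sigma^2)$ measurements [8], [9]. The gap between this number and $2k\log(n/k)$ is widely believed to be computational. See [8], [10] for evidence and [11] for message passing at sublinear sparsity.

Recursive methods for time-varying signals use earlier estimates as side information [12]–[14]. Batch methods penalize the increments [15]. The guarantees known to us for these methods require order $k\log(n/k)$ or more measurements per slot.

The closest algorithmic precedent is DCS-AMP of Ziniel and Schniter [16]. It passes beliefs forward and backward in time under a Markov support model, and it is evaluated experimentally. Message passing for regression with a bounded number of change points is analyzed in [17]. We know of no published sharp threshold as a function of the delay.

Spatial coupling [18], [19] and power allocation [20] close computational gaps by designing the matrix or the amplitudes. In (1) neither is designed.

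Our proofs borrow several ideas. The reduction to a residual vector comes from [1], [2]. Lemma 1 is a form of the Gaussian conditioning used in [20], [21], and the refinement in Proposition 1 adapts the decoder of Barron and Cho [20]. Lower bounds for matrix–vector and first-order algorithms were developed for other problems in [22], [23].

### B. Contributions

1) We give a polynomial-time weighted ℓ₁ decoder that recovers every state exactly from $(1+\epsilon)2k\log(n/k)/H_D$ measurements per slot. This holds for all $D\le(n/k)^\theta$, for any fixed $\theta<1$.

2) We prove a matching lower bound for decoders that access the matrices through $o(k/\log n)$ adaptive matrix–vector products, for windows $D=o(k/\log n)$. All other computation is unrestricted.

3) We find the information-theoretic threshold, with a strong converse. It shows when delay closes the gap between efficient and unrestricted decoding.

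### C. Organization and Notation

Section II states the recovery conditions and the three theorems. Section III describes the algorithm, and Section IV concludes. All proofs are in the appendices.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\oplus$ is entrywise XOR. Rounding maps each entry to the nearer of $0$ and $1$. Limits are taken as $n\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Running times count real arithmetic operations.

Throughout, $\theta\in(0,1)$ is fixed and

$$\log^9n\le k=o(n),\qquad \frac1n\le\sigma^2\le\bar\sigma^2:=\frac{k}{\log^2n},\qquad 1\le D\le\Big(\frac nk\Big)^\theta. \tag{3}$$

We write

$$L=\log(n/k),\qquad \mu_*=2L/H_D,$$

and fix $\eta>0$ with $(1+2\eta)\theta<1$. Since $H_D\le1+\theta L$, we have $\mu_*>2(1+2\eta)$ for large $n$.

## II. Sample Complexity With a Decoding Window

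### A. Conditions for Recovering One Slot

Assume that $x_{t-1}$ is known. From each measurement vector in the window, subtract the contribution of $x_{t-1}$. Then negate the columns indexed by the support of $x_{t-1}$. After renumbering the slots, we obtain the *window problem*

$$y_j=A_je_j+z_j,\qquad e_j=x_{t-1}\oplus x_{t+j-1},\qquad 1\le j\le D. \tag{4}$$

The matrices are again independent and standard Gaussian, and the goal is to find $e_1$.

Call a window *regular* if, in each of its slots, the number of flipping bands is within $k/L$ of $k$, and at most $k/L^2$ of these bands flip again later in the window. Under the model of Section I, the second count is binomial with mean at most $k^2D/n=o(k/L^2)$. Chernoff bounds therefore show that a window is regular w.o.p. In a regular window, $\|e_j\|^2=(1+o(1))jk$ uniformly in $j$.

We first describe what matrix–vector products reveal. Fix a slot and drop its index. A *probe* builds orthonormal vectors $u_0,u_1,\ldots\in\mathbb R^m$ and records the responses $\psi_r=A^Tu_r$.

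- Step 0 records $y$ and takes $u_0=y/\|y\|$.
- A *left step* chooses the next vector $u_r$.
- A *right step* chooses a unit vector $v_r\in\mathbb R^n$ orthogonal to the earlier $v$'s, and obtains $u_r$ from $Av_r$ by Gram–Schmidt.

Choices may depend on everything recorded so far, in any slot, and on independent randomness. Set $v_r=0$ except in right steps. Let $P_r$ be the projection onto the orthogonal complement of $v_0,\ldots,v_r$, and put $\nu_r=\|P_re\|^2+\sigma^2$.

*Lemma 1:* (**Responses of a Probe**): Condition on the signals and on the history before step $r<m$. In a left step, put $\alpha_r=\gamma_r=0$. In the other steps, $u_r$ is uniform among the unit vectors orthogonal to its predecessors, and there is an independent chi variable $\chi_r$ with $m-r$ degrees of freedom, in terms of which we put

$$\alpha_0=\chi_0\sqrt{\nu_0},\quad \gamma_0=\frac{\chi_0}{\sqrt{\nu_0}},\qquad \alpha_r=\chi_r\sqrt{\frac{\nu_r}{\nu_{r-1}}},\quad \gamma_r=-\frac{\chi_r\langle v_r,e\rangle}{\sqrt{\nu_{r-1}\nu_r}}. \tag{5}$$

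Then $\|y\|=\alpha_0$ and $\psi_r=\alpha_rv_r+P_r\psi_r$. Given $u_r$ and $\chi_r$,

$$P_r\psi_r\sim\mathcal N\big(\gamma_rP_re,\ P_r-P_ree^TP_r/\nu_r\big). \tag{6}$$

If $P_re\ne0$, we may therefore write, with a fresh vector $g_r\sim\mathcal N(0,I_n)$,

$$P_r\psi_r=P_r(\gamma_r'e+g_r),\qquad |\gamma_r'-\gamma_r|\le\frac{|\langle g_r,P_re\rangle|}{\|P_re\|^2}. \tag{7}$$

Appendix A proves Lemma 1.

Next we turn later slots into a prior. Suppose each slot has $\lceil\mu k\rceil$ rows, and put $Y_l=A_l^Ty_l/\|y_l\|$ and $s_l=\mu/l$. For a fixed integer $1\le a\le D$, define

$$\ell_i(j)=\sum_{l=a+1}^{j}\Big(\sqrt{s_l}\,Y_{l,i}-\frac{s_l}2\Big),\qquad a\le j\le D,$$

$$\rho_i=\min\Big\{\frac nk,\ \max\Big(\max_{a\le j\le D}j^{1+\eta}e^{-\ell_i(j)},\ \frac nk e^{-\ell_i(D)}\Big)\Big\}\ \ge1. \tag{8}$$

The number $1/\rho_i$ plays the role of the probability that band $i$ flipped in slot 1. It uses only slots after slot $a$. Call a band *persistent* if it flips exactly once in the window, in one of the slots $1,\ldots,a$.

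*Lemma 2:* (**Look-Ahead Prior**): Fix $\kappa\in(0,1/4)$ and a regular window, and let $\mu k\ge\log^3n$. The following hold w.o.p.

(a) $\sum_i1/\rho_i\le C_\eta k$, where $C_\eta$ depends only on $\eta$.

(b) Every persistent band satisfies

$$\log\rho_i\le\xi_i+\max\big\{(1+\eta)H_a,\ L-(\tfrac12-2\kappa)\mu(H_D-H_a)\big\}, \tag{9}$$

where the $\xi_i\ge0$ are i.i.d. and $\mathbb P(\xi_i>u)\le e^{-2\kappa u}$.

Appendix B proves Lemma 2.

*Lemma 3:* (**Weighted Recovery and Correction**): Fix $h\in\{0,1\}^n$ with support $\mathcal F$, $|\mathcal F|\le2k$. Let $y=Ah+z$ have $m'$ rows.

(a) Fix integer weights $1\le w_i=O(\sqrt{\log n})$, and put

$$\Delta=\sum_{i\in\mathcal F}(1+w_i^2)+\sum_{i=1}^ne^{-w_i^2/2}.$$

Suppose $m'\ge\max\{(1+c)\Delta,ck\}$ for a constant $c>0$. Then w.o.p. every $\tilde h$ with

$$\|W\tilde h\|_1\le\|Wh\|_1,\qquad \|y-A\tilde h\|\le2\bar\sigma\sqrt{m'} \tag{10}$$

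rounds to a vector with $O(\bar\sigma^2)$ errors. W.o.p., minimizing $\|W\tilde h\|_1$ under the second constraint yields (10), and a vector satisfying (10) can be computed with $O(\sqrt k\log^3n)$ matrix–vector products.

(b) Fix a binary vector $\hat h$ with at most $d$ errors, where $d\ge1$ and $d+\sigma^2=o(m'/\log n)$. Then $\hat h+A^T(y-A\hat h)/m'$ rounds to $h$ w.o.p.

Appendix C proves Lemma 3.

### B. Sharp Thresholds

Fix $\epsilon\in(0,1)$, assume (3), and let $T\le n^{O(1)}$.

*Theorem 1:* If

$$m\ge(1+\epsilon)\frac{2k\log(n/k)}{H_D}, \tag{11}$$

then Algorithm 1 of Section III, which has window $D$, recovers $x_1,\ldots,x_T$ exactly w.o.p. Each decision takes polynomial time and $O(D+\sqrt k\log^3n)$ matrix–vector products. The same holds for every deterministic trajectory whose windows are regular.

Appendix E proves Theorem 1.

A *$Q$-product decoder* for the first slot knows $x_0,y_1,\ldots,y_D$. It learns about the matrices through at most $Q$ adaptively chosen products $A_jv$ or $A_j^Tu$. It may be randomized and may compute without limit between products.

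*Theorem 2:* Suppose $D+Q=o(k/\log n)$ and

$$m\le(1-\epsilon)\frac{2k\log(n/k)}{H_D}. \tag{12}$$

Then every nonzero output $\hat e$ of a $Q$-product decoder satisfies $\langle\hat e,x_0\oplus x_1\rangle/(\sqrt k\,\|\hat e\|)\to0$ in probability. In particular, the probability of recovering $x_1$ tends to zero.

Appendix F proves Theorem 2.

*Theorem 3:* Let

$$m_{\rm IT}=\frac{2k\log(n/k)}{\log(kD/\sigma^2)}. \tag{13}$$

(a) If $m\le(1-\epsilon)m_{\rm IT}$ and $T/D\to\infty$, every decoder with window $D$ has success probability tending to zero.

(b) If $m\ge(1+\epsilon)m_{\rm IT}$ and $\log(kD/\sigma^2)/\log\log n\to\infty$, some decoder with window $D$ succeeds w.o.p.

Appendix G proves Theorem 3.

### C. Discussion

*Remark 1:* Relative to the usual $2k\log(n/k)$, windows of two, three and four slots need the fractions $2/3$, $6/11$ and $12/25$ of the measurements. With $D=\lfloor(n/k)^\theta\rfloor$, it suffices to take $(1+\epsilon)2/\theta$ measurements per flip, whatever the dimension.

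*Remark 2:* By (3), $\sqrt k\log^3n=o(k/\log n)$. For $D=o(k/\log n)$, Algorithm 1 thus belongs to the class covered by Theorem 2, and (11) is the exact threshold of that class. The class contains message passing and first-order implementations of reweighted ℓ₁ methods, with arbitrary weight updates, within the stated budget. It does not contain all polynomial-time decoders.

*Remark 3:* The ratio of the two thresholds is $\log(kD/\sigma^2)/H_D$. It tends to one when $\log(k/\sigma^2)=o(\log D)$. Theorems 1 and 3(a) then make Algorithm 1 asymptotically optimal among all decoders. Examples are $k/\sigma^2=\log^{O(1)}n$ with $D=n^{\Omega(1)}$, and $\sigma=1$, $k=n^{o(1)}$ with $D=n^{\Omega(1)}$.

*Remark 4:* At higher signal-to-noise ratios, delay reduces the gap from a logarithm to a constant. Take $k=\sqrt n$ and $\sigma=1$. Without delay, the two thresholds are $k\log n$ and $2k$. With $D=n^\beta$ and $0<\beta<1/2$, they are $k/\beta$ and $k/(\beta+1/2)$.

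## III. Binary Signal Recovery by Look-Ahead Weighting

The algorithm applies Lemma 3 to slot 1, with weights of size about $\sqrt{2\log\rho_i}$. These weights come from later slots, so they are independent of the rows to which they are applied. By Lemma 2, the cost $\Delta$ is about $\mu_*k+O(k)$. This proves (11) when $\mu_*$ is large.

When $\mu_*$ is bounded, the $O(k)$ term matters. We then first find most of $e_1$, and apply the weighted program to the sparser residual, as bPRL1 does in [1].

*Proposition 1:* (**Partial Support Recovery**): Fix $\delta>0$ and a constant $\mu$, and suppose $\mu\ge(1+\epsilon/2)\mu_*$. Given $\lceil\mu k\rceil$ rows in each slot of a regular window, a polynomial-time procedure with $D+O(1)$ products returns a binary vector that w.o.p. differs from $e_1$ in at most $\delta k$ entries.

Appendix D gives the procedure and its proof. It screens the bands down to $O(k)$ candidates and then repeatedly estimates their flip times.

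The algorithm uses $\kappa=\epsilon/40$ and $\lambda=\kappa/(C_\eta+2)$. Let $\mu$ be the least multiple of $\epsilon/4$ with $\mu\ge(1+\epsilon/2)\mu_*$. The constants $\mu_0$ and $\delta$ depend only on $\epsilon$ and $\eta$, and are chosen in Appendix E.

**Algorithm 1: Look-Ahead Weighted ℓ₁ Minimization.**

Set $\hat x_0=x_0$. For $t=1,\ldots,T$:

1) Form (4) using $\hat x_{t-1}$. Keep $\lceil\mu k\rceil$ rows in each of slots $2,\ldots,D$. Reserve $\lceil\epsilon k/4\rceil$ rows of slot 1.

2) Compute the scores (8) with $a=1$.

3) If $\mu_*\ge\mu_0$, set $\hat e=0$. Otherwise obtain $\hat e$ from Proposition 1, spending $\lceil\mu k\rceil$ unreserved rows of slot 1.

4) Reset $\rho_i=1$ on the support of $\hat e$, and set $w_i=\lceil\sqrt{2\log(\rho_i/\lambda)}\rceil$.

5) Transform slot 1 as in (4), so that it measures $h=\hat e\oplus e_1$. Apply Lemma 3(a) to the $m_1$ rows that are neither spent nor reserved.

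6) Apply Lemma 3(b) to the reserved rows. With $\hat h$ denoting the result, output $\hat x_t=\hat x_{t-1}\oplus\hat e\oplus\hat h$.

## IV. Conclusions

For a slowly changing binary vector, later measurements supply weights that the past cannot. A window of $D$ slots divides the sample complexity of weighted ℓ₁ recovery by $H_D$. This factor is optimal in the matrix–vector model, and optimal among all decoders when $\log D\gg\log(k/\sigma^2)$.

The results are asymptotic, and the constants in Proposition 1 may be large. They assume a known initial state and a fresh matrix in every slot. The corresponding delay tradeoff for real amplitudes or structured matrices is not addressed here.

## Appendix A: Proof of Lemma 1

Put $\tilde A=[A,\ z/\sigma]$ and $\tilde e=(e,\sigma)$. Then $\tilde A$ is standard Gaussian and $y=\tilde A\tilde e$. Embed $\mathbb R^n$ in $\mathbb R^{n+1}$.

Before step $r\ge1$, let $K$ be the span of $\tilde e$ and the earlier $v$'s, and let $U$ be the span of the earlier $u$'s. Before step 0, take $K=U=\{0\}$. We show inductively that $\tilde AK\subseteq U$, and that the block of $\tilde A$ from $K^\perp$ to $U^\perp$ is standard Gaussian given the history, independently across slots.

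In step 0, let $q=\tilde e/\sqrt{\nu_0}$. In a right step, let $q$ be the normalized component of $v_r$ in $K^\perp$. Direct calculation gives

$$q=\sqrt{\frac{\nu_r}{\nu_{r-1}}}\,v_r-\frac{\langle v_r,e\rangle}{\sqrt{\nu_{r-1}\nu_r}}\,(P_re,\sigma).$$

In both cases the step exposes the column of the block in direction $q$. This column is a standard Gaussian vector in $U^\perp$ and equals $\chi_ru_r$. The step then exposes the rest of the row in direction $u_r$, so

$$\tilde A^Tu_r=\chi_rq+\tilde g,$$

where $\tilde g$ is an independent standard Gaussian vector in $(K+\mathbb Rq)^\perp$. A left step exposes only a row, and $\tilde A^Tu_r$ is standard Gaussian in $K^\perp$. The remaining block is untouched, which proves the induction.

The first $n$ coordinates give (5) and (6). The covariance in (6) has eigenvalue $\sigma^2/\nu_r$ along $P_re$. Hence (7) holds with

$$\gamma_r'=\gamma_r-(1-\sigma/\sqrt{\nu_r})\frac{\langle g_r,P_re\rangle}{\|P_re\|^2}.\qquad\blacksquare$$

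## Appendix B: Proof of Lemma 2

Step 0 of Lemma 1 gives $Y_l=\gamma_{(l)}e_l+g_l$ with independent standard Gaussian vectors $g_l$. Regularity and Gaussian and chi-square tail bounds show that, w.o.p. and uniformly in $l$,

$$\gamma_{(l)}=(1+o(1))\sqrt{s_l}. \tag{14}$$

Put $G_i(j)=\sum_{l=a+1}^j\sqrt{s_l}\,g_{l,i}$. Its variance is $S_j=\mu(H_j-H_a)$.

(a) Before the first flip of band $i$, $e^{\ell_i(j)}=e^{G_i(j)-S_j/2}$, which has mean one. By (8), $1/\rho_i\le k/n+X_i$, where $X_i$ is defined as follows.

- If the first flip is in slot $\tau\le a$, then $X_i=a^{-1-\eta}$.
- If it is in slot $\tau>a$, then $X_i=\min\{1,(\tau-1)^{-1-\eta}e^{\ell_i(\tau-1)}\}$.
- If there is no flip, then $X_i=\min\{1,(k/n)e^{\ell_i(D)}\}$.

The $X_i$ are independent and lie in $[0,1]$. Each slot has at most $2k$ flips, so their means sum to at most $k(3+2\sum_{j\ge1}j^{-1-\eta})$. A Chernoff bound proves (a).

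(b) Let $\xi_i=\max_{a\le j\le D}(-G_i(j)-\kappa S_j)$. The maximal inequality for the martingale $\exp(-2\kappa G_i(j)-2\kappa^2S_j)$ gives the stated tail. For a persistent band, (14) yields

$$-\ell_i(j)\le-G_i(j)-(\tfrac12-\kappa)S_j\le\xi_i-(\tfrac12-2\kappa)S_j.$$

Now $\log j\le H_j$, and $(1+\eta)H_j-(\frac12-2\kappa)S_j$ is affine in $H_j$. Its maximum is therefore attained at $j=a$ or $j=D$. Since $(1+\eta)H_D\le L$, we obtain (9). ∎

## Appendix C: Proof of Lemma 3

(a) For a standard normal $g$, $\mathbb E(|g|-w)_+^2\le e^{-w^2/2}$. The expected squared distance from a standard Gaussian vector to the subdifferential of (2) at $h$ is therefore at most $\Delta$. This bounds the squared Gaussian width of the unit vectors in the descent cone [5].

By Gordon's inequality [24], with probability at least $1-e^{-u^2/2}$, every unit vector $v$ in that cone satisfies

$$\|Av\|\ge\sqrt{m'-1}-\sqrt\Delta-u.$$

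Thus w.o.p. $\|Av\|\ge c'\sqrt{m'}$ for a constant $c'>0$. Also $\|z\|^2\le2m'\bar\sigma^2$ w.o.p., so $h$ satisfies the second constraint in (10). Any $\tilde h$ satisfying (10) has $\|A(\tilde h-h)\|\le4\bar\sigma\sqrt{m'}$, and hence $\|\tilde h-h\|\le4\bar\sigma/c'$. Rounding leaves at most $4\|\tilde h-h\|^2$ errors.

For the product count we use Nesterov's method [25]. On a simplex in $\mathbb R^{2n}$, for a convex function whose gradient is $B$-Lipschitz from $\ell_1$ to $\ell_\infty$, it has error $O(B\log n/t^2)$ after $t$ gradient evaluations.

Apply it to $\|y-Av\|^2/m'$ on the ball $\|Wv\|_1\le r$, parametrized by its $2n$ vertices. All columns have squared norm at most $2m'$ w.o.p., so $B\le4r^2$. For $r=O(k\sqrt{\log n})$, error $2\bar\sigma^2$ takes $O(\sqrt k\log^2n)$ evaluations.

Accept $r$ if the value found is at most $4\bar\sigma^2$. Every $r\ge\|Wh\|_1$ in this range is accepted, and $\|Wh\|_1$ is an integer. Bisection over integers therefore ends, after $O(\log n)$ runs, at an accepted $r\le\|Wh\|_1$. The corresponding point satisfies (10).

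(b) Each entry of $\hat h+A^T(y-A\hat h)/m'-h$ is an average of $m'$ independent centered variables with subexponential norm $O(\sqrt{d+\sigma^2})$. By Bernstein's inequality, its magnitude reaches $1/2$ with probability at most $2e^{-c''m'/(d+\sigma^2)}=n^{-\omega(1)}$. ∎

## Appendix D: Proof of Proposition 1

The hypothesis implies $D\to\infty$ and $\mu>2(1+2\eta)$. The procedure uses constants $J$ and $R$, chosen in Step 4. Let $\kappa=\epsilon/40$.

*Step 1: Screening.* Compute (8) with $a=J$, and let $\mathcal C=\{i:\rho_i\le J^{1+2\eta}\}$. Lemma 2(a) gives $|\mathcal C|\le C_\eta J^{1+2\eta}k$ w.o.p.

Say that a band has class $\tau\le J$ if its only flip in the window is in slot $\tau$. It has class $J+1$ if it does not flip in slots $1,\ldots,J$. Each class $\tau\le J$ has $(1+o(1))k$ members, and $o(k)$ bands have no class.

Fix a small $\zeta>0$. For bands of class at most $J$, (14) places $\ell_i(j)$ between the two values $G_i(j)+(\frac12\pm\zeta)S_j$. If we substitute either value in (8), the events $\{i\in\mathcal C\}$ become i.i.d. The condition on $(n/k)e^{-\ell_i(D)}$ holds with probability tending to one, because $S_D/2\ge(1+\epsilon/2)L-O(1)$. The probabilities of these events therefore converge to

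$$\pi(\pm\zeta)=\mathbb P\big\{(1+\eta)\log j-G(j)-(\tfrac12\pm\zeta)S_j\le(1+2\eta)\log J\ \text{ for all }j\ge J\big\}.$$

Almost surely $G(j)=o(\log j)$, so the left side of the inequality tends to $-\infty$, uniformly for small $\zeta$. For each $j$, equality has probability zero. Hence $\pi(\pm\zeta)\to\pi:=\pi(0)$ as $\zeta\to0$.

By Hoeffding's inequality, $\mathcal C$ contains $(\pi+o(1))k$ bands of each class $\tau\le J$ w.o.p. The second term in the maximum in (9) tends to $-\infty$, so (9) shows that $\pi\to1$ as $J\to\infty$. Take $J$ large enough that $\pi\ge1/2$.

Put $N=2C_\eta J^{1+2\eta}$, and add uniformly random bands to $\mathcal C$ until its size is $\lceil\pi(J+N)k\rceil$. Since $k=o(n)$, w.o.p. all but $o(k)$ of the added bands have class $J+1$. That class then has $(\pi N+o(1))k$ members in $\mathcal C$. The set $\mathcal C$ is independent of the matrices and noise in slots $1,\ldots,J$.

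*Step 2: Refinement.* Consider a scalar problem in which $\tau$ has prior weight $1$ on each of $1,\ldots,J$ and weight $N$ on $J+1$. For each $l\le J$ one observes $\sqrt{s_l}\,\mathbf 1\{\tau\le l\}$ in standard Gaussian noise. Let $f_\tau$ be the density of the observations, and put $\phi(p,q)=pq/(p+q)$. The weighted minimum mean-square error for $\mathbf 1\{\tau\le j\}$ is

$$M_j(s)=\int\phi\Big(\sum_{\tau\le j}f_\tau,\ \sum_{j<\tau\le J}f_\tau+Nf_{J+1}\Big). \tag{15}$$

Define constants by $s_j^{(-1)}=0$ and

$$d_j^{(0)}=j,\qquad s_j^{(r)}=\mu/d_j^{(r)},\qquad d_j^{(r+1)}=(1-\pi)j+\pi M_j(s^{(r)}). \tag{16}$$

Write $\beta_j^{(r)}=(s_j^{(r)}-s_j^{(r-1)})^{1/2}$. Independent observations with gains $\beta_j^{(0)},\ldots,\beta_j^{(r)}$ are equivalent to one observation with signal-to-noise ratio $s_j^{(r)}$.

The posterior mean of $\mathbf 1\{\tau\le j\}$ is a sum of softmax coordinates of affine functions of the observations. It is bounded, Lipschitz, and strictly increasing in each observation of slot $j$. Thus additional observations strictly decrease $M_j$. Since $0<M_j<j$, induction shows that $d_j^{(r)}$ is positive and strictly decreasing in $r$.

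The procedure starts from $Y_j^{(0)}=Y_j$, $j\le J$. Given the vectors $Y_j^{(l)}$ for $l\le r$, it does the following for each $j\le J$.

- Form $b_j^{(r+1)}$ by applying the above posterior mean to each band of $\mathcal C$. Set the other entries to zero.
- Take a right step in slot $j$, with $v_{r+1}$ a positive multiple of $P_rb_j^{(r+1)}$.
- Set $Y_j^{(r+1)}=\beta_j^{(r+1)}b_j^{(r+1)}-P_{r+1}\psi_{r+1}$.

We claim that, w.o.p. for each fixed $r$,

$$\big\|Y_j^{(r)}-\beta_j^{(r)}e_j-g_j^{(r)}\big\|^2=o(k), \tag{17}$$

where the $g_j^{(r)}$ are independent standard Gaussian vectors, independent of $\mathcal C$. For $r=0$ this is (14).

Assume (17) through round $r$. Replacing the $Y$'s by their Gaussian approximations changes each $b$ by $o(\sqrt k)$ in norm and makes the bands independent given $\mathcal C$. Hoeffding's inequality and the tower property of posterior means then give, for $1\le l\le l'\le r+1$,

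$$\frac{\langle b_j^{(l)},e_j\rangle}k\to j-d_j^{(l)},\qquad \frac{\langle b_j^{(l)},b_j^{(l')}\rangle}k\to j-d_j^{(l)}. \tag{18}$$

The limiting Gram matrix of the $b_j^{(l)}$ is nonsingular, because $j-d_j^{(l)}$ is positive and strictly increasing in $l$. Projections are therefore continuous functions of these inner products, and we obtain

$$\|P_{r+1}e_j-(e_j-b_j^{(r+1)})\|^2=o(k),\qquad \frac{\nu_{r+1}}k\to d_j^{(r+1)},\qquad \frac{\langle v_{r+1},e_j\rangle}{\sqrt k}\to\sqrt{d_j^{(r)}-d_j^{(r+1)}}.$$

By (5) and (7), $\gamma_{r+1}'\to-\beta_j^{(r+1)}$. Also $\|(I-P_{r+1})g_{r+1}\|^2=o(k)$, since this projection has bounded rank. This proves (17) for $r+1$, with $g_j^{(r+1)}=-g_{r+1}$.

By (18), rounding $b_1^{(R)}$ leaves at most $(4d_1^{(R)}+o(1))k$ errors. It remains to make $d_1^{(R)}$ small.

*Step 3: A change-point inequality.* For $j<J_1\le J$, let $M_j^{J_1}(s)$ be (15) with all classes beyond $J_1$ deleted. We claim that, for $\omega>2$ and an integer $B\ge1$,

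$$s_l\ge\frac{\omega}{l+B-1}\ \text{ for all }l<J_1\quad\Longrightarrow\quad M_j^{J_1}(s)\le\frac{2(j+B)}{\omega}. \tag{19}$$

Put $t=j+B$. For a two-sided Brownian motion $\mathcal W$, define

$$\Lambda(u)=\exp\Big(\mathcal W\big(\omega\log(u/t)\big)-\frac\omega2|\log(u/t)|\Big),\qquad u>0.$$

These are the likelihood ratios of a Gaussian shift family with squared distances $\omega|\log(u/u')|$.

For $c\in(0,1)$, restrict the family to the points $t_\tau=\tau+B-c$, $\tau\le J_1$. It then has the same pairwise distances as the scalar problem with signal-to-noise ratios $\omega\log(t_{l+1}/t_l)\le s_l$, so the two problems are equivalent. Lowering the signal-to-noise ratios cannot reduce the error. Therefore

$$M_j^{J_1}(s)\le\mathbb E\,\phi\Big(\sum_{\tau\le j}\Lambda(t_\tau),\ \sum_{j<\tau\le J_1}\Lambda(t_\tau)\Big).$$

Average over $c$. The function $\phi$ is jointly concave and increasing, and $t_\tau<t$ exactly when $\tau\le j$. Jensen's inequality gives

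$$M_j^{J_1}(s)\le\mathbb E\,\phi\Big(\int_0^t\Lambda,\ \int_t^\infty\Lambda\Big).$$

Dufresne's identity [26] states that, for $b>0$, the integral $\int_0^\infty e^{\mathcal W(v)-bv/2}dv$ has the law of $2/\Gamma_b$, where $\Gamma_b$ is a unit-scale gamma variable of shape $b$. After the substitution $u=te^{\mp v/\omega}$, our two integrals are independent, with the laws of $2t/(\omega\Gamma_{1+2/\omega})$ and $2t/(\omega\Gamma_{1-2/\omega})$.

Since $1/\phi(p,q)=1/p+1/q$, their image under $\phi$ has the law of $2t/(\omega\Gamma_2)$. As $\mathbb E[1/\Gamma_2]=1$, (19) follows.

*Step 4: Contraction.* Let $F=\sum_{J_1<\tau\le J}f_\tau+Nf_{J+1}$. The function $\phi$ is subadditive in its second argument, so

$$M_j(s)-M_j^{J_1}(s)\le\int\phi\Big(\sum_{\tau\le j}f_\tau,\ F\Big).$$

The right side is itself a minimum mean-square error. For $s\ge s^{(0)}$, it is at most its value at $s^{(0)}$, and hence at most $\sum_{\tau\le j}\mathbb E_\tau\min\{1,F/f_\tau\}$ evaluated at $s^{(0)}$.

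Under $f_\tau$ with $s_l=\mu/l$, almost surely $f_u/f_\tau=u^{-\mu/2+o(1)}$ as $u\to\infty$. Recall that $\mu/2>1+2\eta$ and $N=2C_\eta J^{1+2\eta}$. By bounded convergence, the last bound tends to zero as $J_1\to\infty$, uniformly in $J\ge J_1$.

Choose $B$ with $\vartheta=(2/\mu)(1+1/B)<1$. We show that, for all fixed $j$ and $r$,

$$\limsup_{J\to\infty}d_j^{(r)}\le\vartheta^r(j+B-1). \tag{20}$$

This holds for $r=0$. Suppose it holds for $r$. Then (19) applies to $s^{(r)}$ for any fixed $J_1$, any $\omega\in(2,\mu\vartheta^{-r})$, and all large $J$. Let $J\to\infty$, then $J_1\to\infty$, and then $\omega\to\mu\vartheta^{-r}$. Since $\pi\to1$, (16) gives

$$\limsup_{J\to\infty}d_j^{(r+1)}\le\frac{2\vartheta^r(j+B)}\mu\le\vartheta^{r+1}(j+B-1).$$

This proves (20). Choosing first $R$ and then $J$ large makes $4d_1^{(R)}<\delta$. ∎

## Appendix E: Proof of Theorem 1

It suffices to prove success w.o.p. for one regular window, given the true $x_{t-1}$. Indeed, the first error of the algorithm is such a failure, and we may take a union bound over $t$. No independence between windows is needed.

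We have $(1-4\kappa)\mu\ge\mu_*$. Thus (9), with $a=1$, gives $\log\rho_i\le\xi_i+\mu_*/2$ for persistent bands. For these bands,

$$1+w_i^2\le(1+\kappa)\mu_*+C(1+\xi_i), \tag{21}$$

where $C$ denotes constants depending only on $\epsilon$ and $\eta$.

The support of $e_1$ contains at most $k/L^2$ other bands. Each has $w_i^2=O(L)$, so together they contribute $o(k)$ to $\Delta$. On the support of $\hat e$, which has size at most $2k$, we have $1+w_i^2\le C$. Lemma 2(a) gives

$$\sum_ie^{-w_i^2/2}\le\lambda(C_\eta+2)k=\kappa k.$$

*Case $\mu_*\ge\mu_0$.* Here $h=e_1$. Bernstein's inequality bounds the sum of $\xi_i$ over persistent bands by $Ck$ w.o.p. Since $\mu_*\le2L$, (21) yields $\Delta\le(1+\kappa)\mu_*k+Ck$. On the other hand, $m_1\ge(1+\epsilon)\mu_*k-k$. For a sufficiently large constant $\mu_0$, we get $m_1\ge(1+\epsilon/2)\Delta$.

*Case $\mu_*<\mu_0$.* Now $\mu$ takes finitely many values, so Proposition 1 applies and $|\mathcal F|\le\delta k$. For each fixed $u>0$, w.o.p.

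$$\sum_{i\in\mathcal F,\ i\text{ persistent}}\xi_i\le u\delta k+\sum_{i\text{ persistent}}(\xi_i-u)_+\le\big(u\delta+e^{-2\kappa u}/\kappa\big)k.$$

Choose $u$ large and then $\delta$ small. By (21), $\Delta\le2\kappa k=\epsilon k/20$. Since $\mu_*>2$, the definition of $\mu$ gives $m-\mu k\ge3\epsilon k/4$. Hence $m_1\ge\epsilon k/4\ge5\Delta$.

In both cases, $h$ and the weights are independent of the $m_1$ rows. Lemma 3(a) leaves $O(k/\log^2n)$ errors. These are independent of the reserved rows, so Lemma 3(b) removes them.

Forming (4) and the scores takes $O(D)$ products. The remaining products are counted in Proposition 1 and Lemma 3. ∎

## Appendix F: Proof of Theorem 2

A decoder can ignore rows. We may therefore assume that $\epsilon$ is small enough that $(1-\epsilon)\mu_*\ge2$, and that $m=\lfloor(1-\epsilon)\mu_*k\rfloor$. Put $\mu=(1-\epsilon/2)\mu_*$ and $s_j=\mu/j$. Fix any $\delta\in(0,1/4)$ with

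$$\frac{1+\delta}{1-2\delta}\le\frac{1-\epsilon/2}{1-\epsilon}.$$

*Step 1: An auxiliary channel.* Suppose one observes only $Y_j^*=\sqrt{s_j}e_j+g_j$ for $j\le D$, with independent standard Gaussian noise. Let $V$ be a subspace of dimension $o(k)$, chosen from $Y^*$ and independent randomness, and let $\Pi_V$ be the projection onto it. We claim that, for each $j$,

$$\mathbb P\big(\|\Pi_Ve_j\|^2>\delta jk\big)\le2e^{-ck}, \tag{22}$$

where $c>0$ depends only on $\delta$.

Consider one band, and put $G^*=\max_{j\le D}|\sum_{l\le j}\sqrt{s_l}g_l|$. Since $\sum_ls_l\le2L$, Kolmogorov's inequality gives $G^*\le L^{2/3}$ with probability $1-o(1)$.

Take a candidate path with $q$ flips, the first in slot $\tau$. It equals one on at most $q$ intervals. Whatever the true path, its log-likelihood ratio against the zero path is at most

$$2qG^*+\frac\mu2(H_D-H_{\tau-1}).$$

Its prior odds against the zero path are at most $(2k/n)^q$, and there are at most $D^{q-1}$ such paths. Using $H_{\tau-1}\ge\log\tau$, we bound the posterior odds of a nonzero path, when $G^*\le L^{2/3}$, by

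$$\sum_{q\ge1}\Big(\frac{2k}ne^{2G^*}\Big)^qD^{q-1}\,e^{\mu H_D/2}\sum_{\tau\le D}\tau^{-\mu/2}\le e^{-\epsilon L/2+o(L)}.$$

Here we used $Dk/n\le e^{-(1-\theta)L}$, $\mu\ge2$ and $\mu H_D/2=(1-\epsilon/2)L$.

Let $b_j=\mathbb E[e_j\mid Y^*]$. We have shown that each entry of $b_j$ has mean $o(1)$ under every true path, uniformly in $j$. Therefore $\mathbb E\|b_j\|^2=\mathbb E\langle b_j,e_j\rangle=o(jk)$. The entries of $b_j$ are independent and lie in $[0,1]$, so $\|b_j\|^2\le\delta jk/8$ except with probability $e^{-ck}$.

Given $Y^*$ and $V$, the entries of $e_j$ are independent, and the mean of $\|\Pi_Ve_j\|^2$ is at most $\|b_j\|^2+\dim V$. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ [27, Thm. 6.10]. Applying this to $\|\Pi_Ve_j\|$ proves (22).

*Step 2: Reduction to probes.* Pass to (4), at a cost of $D$ additional products, and grant the decoder step 0 in every slot. Each product is determined by the history and at most one new left or right step. For right products, this follows from $Av_r=\sum_{l\le r}\langle\psi_l,v_r\rangle u_l$. Treat the output $\hat e$ as one more right product in slot 1. There are then at most $Q'=2D+Q+1$ steps.

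Say that the decoder *escapes* when, in some slot $j$, it chooses a vector $v_r$ for which $\|(I-P_r)e_j\|^2>\delta jk$. We stop the experiment at that moment, before the response. If there is no escape, then $\langle\hat e,e_1\rangle^2\le\delta k\|\hat e\|^2$. It suffices to show that escape has probability $o(1)$.

W.o.p., $\|e_j\|^2\ge(1-\delta)jk$ for all $j$, and every $\chi_r^2$ is at most $(1+\delta)m$. Let $\mathcal E$ be the event that an escape occurs and that these bounds hold until then. On $\mathcal E$, every completed step of slot $j$ has $\nu_r\ge(1-2\delta)jk$.

By (5), a right step has $\gamma_r^2=\chi_r^2(1/\nu_r-1/\nu_{r-1})$. These differences telescope, so the completed steps of slot $j$ satisfy

$$\sum_r\gamma_r^2\le\frac{(1+\delta)m}{(1-2\delta)jk}\le s_j. \tag{23}$$

*Step 3: Change of measure.* Append to each step the number $\hat\gamma_r$ obtained by rounding $\gamma_r$ toward zero on the grid $n^{-1}\mathbb Z\cap[-n,n]$.

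Define a simulated experiment with the same signals and decoder. The vectors $u_r$ are generated as before. Outside left steps, $\alpha_r$ is uniform on $[0,n^2]$. The gain $\hat\gamma_r$ is uniform on the grid, and

$$P_r\psi_r=P_r(\hat\gamma_re_j+g_r).$$

On $\mathcal E$, we compare the true and simulated conditional densities of a completed step.

- The true $\alpha_r$ lies in $[0,n^2]$. It is a chi variable times a scale of at least $1/n$, so its density is at most $n$. The ratio is at most $n^3$.
- The ratio for $\hat\gamma_r$ is at most the grid size $2n^2+1$.
- By (6), the laws of $P_r\psi_r$ differ only along $P_re_j$. After centering, they are $\mathcal N(b,\varsigma^2)$ and $\mathcal N(0,1)$, with $|b|\le1$ and $\varsigma^2=\sigma^2/\nu_r\in[1/(2n^2),1/2]$. The ratio is at most $\varsigma^{-1}e^{b^2/(2(1-\varsigma^2))}\le4n$.

Each step thus contributes a factor of at most $n^7$. By (23), $\mathbb P(\mathcal E)$ is at most $n^{7Q'}$ times the simulated probability of escaping while $\sum_r\hat\gamma_r^2\le s_j$ in every slot.

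In the simulation, the gains are independent of the signals and can be drawn in advance. In slot $j$, keep the longest initial segment $\hat\gamma$ with $\|\hat\gamma\|^2\le s_j$, and halt if a further response is requested. For each band, the corresponding observations can be generated as

$$\frac{Y_{j,i}^*}{\sqrt{s_j}}\,\hat\gamma+\Big(I-\frac{\hat\gamma\hat\gamma^T}{s_j}\Big)^{1/2}g',$$

with an independent standard Gaussian vector $g'$. The span of the chosen $v$'s in each slot is thus a function of $Y^*$ and independent randomness, and (22) applies. We conclude that

$$\mathbb P(\mathcal E)\le2D\,n^{7Q'}e^{-ck}\to0.$$

Since $\delta$ can be arbitrarily small, the theorem follows. ∎

## Appendix G: Proof of Theorem 3

Put $K=\log(kD/\sigma^2)$. By (3), $K\to\infty$ and $K\le2\log n$.

(a) Fix the decoder's randomness. Let $T'=T+D-1$, and set $\hat x_t=x_t=x_0$ for $t\le0$. Let $\mathcal G$ be the event that at least $(1-\epsilon/2)kT$ flips occur by slot $T$, and that

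$$\sum_{t\le T'}\|y_t-A_tx_{t-D}\|^2\le\sqrt K\,mT'kD.$$

The sum has mean at most $mT'(kD+\sigma^2)$. Chernoff's and Markov's inequalities give $\mathbb P(\mathcal G)\to1$.

Define a second law with the same states and matrices, under which

$$y_t\sim\mathcal N(A_t\hat x_{t-D},\ kD\,I)$$

given the past. This is well defined because $\hat x_{t-D}$ depends only on slots before $t$. Under this law the outputs are independent of the states.

A trajectory with at least $(1-\epsilon/2)kT$ flips has prior probability at most $e^{-(1-\epsilon/2)kTL}$. The same number therefore bounds the probability, under the second law, of $\mathcal G$ together with success. On that event, the density of the true law with respect to the second is at most $\exp(mT'(K+\sqrt K)/2)$. Hence

$$\mathbb P(\text{success})\le o(1)+\exp\Big((1+o(1))\frac{mTK}2-\Big(1-\frac\epsilon2\Big)kTL\Big)\to0.$$

(b) If $\log(k/\sigma^2)\le\epsilon K/4$, then $H_D\ge\log D\ge(1-\epsilon/4)K$, and Theorem 1 applies with $\epsilon/2$ in place of $\epsilon$. Assume from now on that $\log(k/\sigma^2)>\epsilon K/4$.

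As in Appendix E, it suffices to decode one regular window. Put $\mu=(1+\epsilon)2L/K$ and discard rows so that $m=\lceil\mu k\rceil$. Then $m\ge kL/\log n$. With $\kappa=\epsilon/40$, reserve $\lceil\kappa m\rceil$ rows of slot 1, and let $m_1$ be the number of its other rows.

Compute (8) with $a=1$. By Lemma 2(b), regularity and Bernstein's inequality, $e_1$ belongs w.o.p. to the list

$$\mathcal L=\Big\{h\in\{0,1\}^n:\sum_ih_i\log\rho_i\le\Gamma\Big\},\qquad \Gamma=k\big(L-(\tfrac12-2\kappa)\mu(H_D-1)\big)_++Ck,$$

for a constant $C$. The list is independent of slot 1. By Lemma 2(a),

$$|\mathcal L|\le e^\Gamma\prod_i(1+1/\rho_i)\le e^{\Gamma+C_\eta k}.$$

Choose the member of $\mathcal L$ with the smallest residual on the $m_1$ rows. The squared residual of $e_1$ is at most $2m_1\sigma^2$ w.o.p. Put $d=m/\log^2n$. By the chi-square lower tail, a fixed vector at Hamming distance at least $d$ from $e_1$ has so small a residual with probability at most $(2e\sigma^2/d)^{m_1/2}$.

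Our assumptions give $\log(d/(2e\sigma^2))\ge(1-o(1))\log(k/\sigma^2)$. The logarithm of the union bound over $\mathcal L$, divided by $k$, is therefore at most

$$\big(L-(\tfrac12-2\kappa)\mu(H_D-1)\big)_+-(\tfrac12-2\kappa)\mu\log(k/\sigma^2)+O(1).$$

If the positive part vanishes, this is $-\Omega(L)$, because $\mu\log(k/\sigma^2)\ge\epsilon L/2$. Otherwise it is at most

$$L-(\tfrac12-2\kappa)\mu(K-1)+O(1)=-\Omega(L),$$

because $(1-4\kappa)(1+\epsilon)>1$. So the chosen vector has fewer than $d$ errors w.o.p.

Finally, $d+\sigma^2=o(m/\log n)$. Lemma 3(b), applied to the reserved rows, returns $e_1$. ∎
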